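\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\lo}{^{\flat}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\bigskip}

\title{A Short Proof of a Viability Kernel Formula\\
for Harvested Ecosystem Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider discrete--time models of interacting species, each harvested with
its own effort, in which biomasses must stay above positive thresholds and
catches above prescribed levels. Suppose that each growth coefficient is
continuous and nonincreasing in the effort, has a nonpositive limit for large
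efforts, and is at least one at the thresholds. Oca\~na Anaya, De~Lara,
Oliveros--Ramos and Tam showed that a state above the thresholds is then viable
exactly when taking the minimal catches for one period leaves it above the
thresholds. We prove this in a few lines, for any number of species.
Eliminating the efforts turns the problem into a system of inequalities between
consecutive states, for which a solution can be written down. The only tool is
the intermediate value theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns control systems $x(t+1)=f\big(x(t),u(t)\big)$ whose state and
control are required to satisfy $\big(x(t),u(t)\big)\in\DD$ at every date
$t\in\NN$. The initial states for which this can be achieved form the viability
kernel \citep{Aubin}. In the management of renewable resources, $x$ lists
biomasses, $u$ lists harvesting efforts, and $\DD$ imposes lower bounds on
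biomasses and on catches \citep{BDG,DD}.

The general method for finding the kernel is to approach it by a decreasing
sequence of sets $\VV_0\supset\VV_1\supset\cdots$, where $\VV_k$ takes account
of the constraints up to date $k$ \citep{SaintPierre}. Estimates are also
available when the dynamics is monotone in the state \citep{DGR}, a property
which predation destroys. With no assumption on how growth depends on the
state, \citet[Proposition~1]{ODOT} obtained an exact formula. It applies when
each species has its own effort, increasing that effort depletes the species
continuously, and no species declines when the minimal catches are taken from
the minimal biomasses. The formula underlies the ecosystem viable yields of
\citet{EVY}.

To our knowledge, the one proof in the literature is that of \citet{ODOT},
which appears again in \citet[Appendix~B.1]{EVY}. It uses the recursion
satisfied by the sets $\VV_k$ to write out $\VV_0$, $\VV_1$ and $\VV_2$, shows
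that $\VV_1\subset\VV_2$, and concludes by a stationarity criterion, itself
derived from the description of the kernel as the largest viability domain.

Our proof uses neither the sets $\VV_k$, nor their recursion, nor the
stationarity criterion, nor viability domains. We eliminate the controls at the
outset. If $x\lo$ is the vector of minimal biomasses and $g(x)$ is the state
that follows $x$ under the minimal catches, the viable paths are exactly the
solutions of
\[
x(t)\geq x\lo , \qquad x(t+1)\leq g\big(x(t)\big) ,
\]
and both inclusions in the formula can be read from these inequalities.

The ingredients have precedents. The idea of using continuity to harvest every
species down to its exact threshold is due to \citet{ODOT}, who obtain
$\VV_1\subset\VV_2$ in this way. We keep it, and we show that in some models no
other policy is viable. Treating the remaining stock as the decision variable
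is customary in escapement models of fisheries \citep{Reed} and in
reduced--form growth models with free disposal \citep{McKenzie}. It is also
well known that a state is viable if it can be steered, within the constraints,
to an acceptable equilibrium; see for instance \citet{LSD}. Our contribution is
to observe that this change of variable replaces the whole set iteration.

Section~\ref{sec:paths} gives the definitions. The formula is stated and proved
in Section~\ref{sec:kernel}, where examples also show what the proof cannot do
without. Section~\ref{sec:application} recovers the predator--prey case and the
figures for the Peruvian hake--anchovy fishery.

\section{Viable paths in discrete time}
\label{sec:paths}

Let $f:\RR^n\times\RR^n\to\RR^n$ be a \emph{dynamics} and let
$\DD\subset\RR^n\times\RR^n$. A control $u$ is \emph{acceptable} at the state
$x$ if $(x,u)\in\DD$. A sequence of states $\big(x(t)\big)_{t\in\NN}$, with
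$\NN=\{0,1,\ldots\}$, is a \emph{viable path} if, for each $t$, some control
$u(t)$ acceptable at $x(t)$ gives $x(t+1)=f\big(x(t),u(t)\big)$.

The \emph{viability kernel} $\VV(f,\DD)$ is the set of initial states of viable
paths. Since a tail of a viable path is again one, a viable path never leaves
the kernel. A control $u$ is \emph{viable} at $x$ if it is acceptable at $x$
and $f(x,u)\in\VV(f,\DD)$.

Inequalities between vectors are understood componentwise.

\section{Viable control of harvested ecosystem models}
\label{sec:kernel}

We describe the model, then establish the formula for the kernel and deduce the
viable controls.

\subsection{Dynamics and thresholds}

Species $i\in\{1,\ldots,n\}$ has biomass $x_i$, is harvested with effort $u_i$,
and yields the catch $u_ix_i$. Given \emph{growth coefficients}
$R_i:\RR^n\times\RR\to\RR$, \emph{minimal biomasses} $x_i\lo>0$ and
\emph{minimal catches} $C_i\lo\geq0$, we set
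\begin{equation}
f_i(x,u)=x_iR_i(x,u_i) , \qquad
\DD=\big\{(x,u) \mid x\geq x\lo \text{ and } u_ix_i\geq C_i\lo
\text{ for all } i\big\} .
\label{eq:model}
\end{equation}
At a state $x\geq x\lo$, the acceptable efforts are thus $u_i\geq C_i\lo/x_i$.
The smallest ones lead to the state $g(x)$ with components
\begin{equation}
g_i(x):=x_iR_i\big(x,C_i\lo/x_i\big) .
\label{eq:g}
\end{equation}

\subsection{The formula for the viability kernel}

\begin{proposition}[\citealp{ODOT}]
\label{pr:main}
In the model~\eqref{eq:model}, with all $x_i\lo>0$, suppose that every function
$u_i\mapsto R_i(x,u_i)$ is continuous and nonincreasing, with
$\lim_{u_i\to+\infty}R_i(x,u_i)\in[-\infty,0]$. Suppose also that
\begin{equation}
R_i\big(x\lo,C_i\lo/x_i\lo\big)\geq1 \ \text{ for all } i ,
\qquad\text{that is,}\qquad g(x\lo)\geq x\lo .
\label{eq:corner}
\end{equation}
Then
\begin{equation}
\VV(f,\DD)=\big\{x \mid x\geq x\lo \text{ and } g(x)\geq x\lo\big\} .
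\label{eq:kernel}
\end{equation}
\end{proposition}

For $n=2$, $x=(y,z)$, $u=(v,w)$ and $C\lo=(Y\lo,Z\lo)$, this is Proposition~1
of \citet{ODOT}, who also mention the extension to $n$ species. They introduce
the minimal biomasses as nonnegative numbers, but their
hypothesis~\eqref{eq:corner} divides by them, so that positivity is implicit in
their statement; see also \S\ref{sec:examples}.
\medskip

\begin{proof}
Let $x,x'\geq x\lo$. As $u_i$ runs over $[C_i\lo/x_i,+\infty)$, the biomass
$x_iR_i(x,u_i)$ goes continuously and monotonically down from $g_i(x)$ to a
limit $\leq 0<x_i'$. By the intermediate value theorem, it takes the value
$x_i'$ if and only if $x_i'\leq g_i(x)$. Since the efforts are chosen
separately, the viable paths are exactly the sequences such that
\begin{equation}
x(t)\geq x\lo \quad\text{and}\quad x(t+1)\leq g\big(x(t)\big)
\qquad\text{for all } t\in\NN .
\label{eq:paths}
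\end{equation}
Any such sequence has $x(0)\geq x\lo$ and $g\big(x(0)\big)\geq x(1)\geq x\lo$.
Conversely, if $x\geq x\lo$ and $g(x)\geq x\lo$, then the sequence
$x,x\lo,x\lo,\ldots$ satisfies~\eqref{eq:paths}, by~\eqref{eq:corner}.
\end{proof}

The expression $u_ix_i$ for the catch matters only because it makes the
acceptable efforts a closed half--line. The same proof therefore covers the
variant, indicated by \citet{ODOT}, in which efforts are nonnegative and the
catch is, for each biomass, an increasing bijection of $[0,+\infty)$ onto itself
as a function of the effort. One replaces $C_i\lo/x_i$ throughout by the effort
which yields $C_i\lo$.

Their description of the viable controls \citep[Corollary~2]{ODOT} follows as
well.

\begin{corollary}
Under the assumptions of Proposition~\ref{pr:main}, let $x\in\VV(f,\DD)$. For
each $i$, the equation $x_iR_i(x,u_i)=x_i\lo$ has a largest solution
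$\hat u_i(x)$. A control $u$ is viable at $x$ if and only if
\[
C_i\lo/x_i\leq u_i\leq\hat u_i(x) \ \text{ for all } i
\qquad\text{and}\qquad g\big(f(x,u)\big)\geq x\lo .
\]
\end{corollary}

\begin{proof}
By the assumptions on $R_i$ and since $g_i(x)\geq x_i\lo$, the efforts
$u_i\geq C_i\lo/x_i$ with $x_iR_i(x,u_i)\geq x_i\lo$ form a compact interval
containing $C_i\lo/x_i$. By continuity, $x_iR_i(x,u_i)=x_i\lo$ at its right end,
which is therefore $\hat u_i(x)$. Hence the bounds on $u$ say that $u$ is
acceptable and that $f(x,u)\geq x\lo$. Now apply~\eqref{eq:kernel} to $f(x,u)$.
\end{proof}

\subsection{What the proof cannot do without}
\label{sec:examples}

The proof relies on one particular path, on the intermediate value theorem, and
on the positivity of the minimal biomasses. The following examples, which play
no part in it, account for each of these.

\paragraph{The path $x,x\lo,x\lo,\ldots$ may be the only viable one.}
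Take $n=1$, $x\lo=1$, $C\lo=0$ and, for $x\geq1$, $R(x,u)=g(x)/x-u$ with
\[
g(x)=1-(x-1)(x-2)(x-3) .
\]
Put $R(x,u)=1-u$ for $x<1$. Proposition~\ref{pr:main} gives
$\VV(f,\DD)=\{1\}\cup[2,3]$, and $g\leq3/2$ on this set. A viable path stays in
the kernel and satisfies~\eqref{eq:paths}, so it has $x(t)=1$ for all $t\geq1$.

\paragraph{The statement implies the intermediate value property used.}
Let $\varphi:\RR\to\RR$ be continuous and nonincreasing, with $\varphi(0)\geq1$
and a nonpositive limit at $+\infty$. Take $n=1$, $x\lo=1$, $C\lo=0$,
$R(1,\cdot)=\varphi$, and $R(x,\cdot)=0$ for $x\neq1$. Then~\eqref{eq:kernel}
reads $\VV(f,\DD)=\{1\}$. So the constant path is viable, which means that
$\varphi(u)=1$ for some $u\geq0$.

\paragraph{A minimal biomass cannot be allowed to vanish.}
One might try to give a meaning to~\eqref{eq:corner} for zero thresholds by
reading $0/0$ as $0$. The formula would then be false. Take two species with
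$R_y=e^{-v}$, $R_z=1-y-w$, $(y\lo,z\lo)=(0,1)$ and zero minimal catches. Both
growth coefficients in~\eqref{eq:corner} equal $1$, and
$g(1/2,2)=(1/2,1)\geq(0,1)$. However, a viable path from $(1/2,2)$ would have
$y(1)>0$ and $z(1)=1$, whence $z(2)\leq1-y(1)<z\lo$.

\section{Application to predator--prey models and to the hake--anchovy couple}
\label{sec:application}

Let $n=2$, with a prey $y$ and a predator $z$. When the growth coefficient of
the predator does not depend on its own biomass, one inequality
in~\eqref{eq:kernel} is redundant, as \citet[Proposition~3]{ODOT} observed.

\begin{corollary}
\label{cor:prey}
In addition to the assumptions of Proposition~\ref{pr:main}, suppose that
$R_z=R_z(y,w)$ is independent of $z$ and nondecreasing in $y$. Then
\begin{equation}
\VV(f,\DD)=\big\{(y,z) \mid y\geq y\lo,\ z\geq z\lo,\
yR_y(y,z,Y\lo/y)\geq y\lo\big\} .
\label{eq:prey}
\end{equation}
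\end{corollary}

\begin{proof}
For $y\geq y\lo$ and $z\geq z\lo$, we have
$zR_z(y,Z\lo/z)\geq zR_z(y\lo,Z\lo/z\lo)\geq z\geq z\lo$.
\end{proof}

Proposition~3 of \citet{ODOT} is printed without the continuity and limit
assumptions on $R_y$. We have kept them, because the conclusion fails if they
are simply deleted. With $R_y=4-y$, $R_z=1-w$, $y\lo=z\lo=1$ and zero minimal
catches, the state $(2,1)$ belongs to the right--hand side of~\eqref{eq:prey},
yet the prey biomass runs through $2,4,0$ whatever the efforts.

The Lotka--Volterra coefficients
\[
R_y=R(1-y/\kappa)-\alpha z-v , \qquad R_z=L+\beta y-w ,
\]
with positive parameters, do satisfy the continuity, monotonicity and limit
assumptions. For them, condition~\eqref{eq:corner} becomes
\begin{equation}
Y\lo\leq y\lo\big(R(1-y\lo/\kappa)-\alpha z\lo-1\big) , \qquad
Z\lo\leq z\lo\big(L+\beta y\lo-1\big) ,
\label{eq:LV}
\end{equation}
and, when it holds, Corollary~\ref{cor:prey} gives
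\[
\VV(f,\DD)=\Big\{(y,z) \;\Big|\; y\geq y\lo,\quad
z\lo\leq z\leq\frac1\alpha\Big[R\Big(1-\frac y\kappa\Big)
-\frac{Y\lo+y\lo}{y}\Big]\Big\} .
\]
For Peruvian anchovy and hake, with biomasses in tonnes, \citet{ODOT} use
$R=2.25$, $L=0.945$, $\kappa=6.7113\times10^{7}$, $\alpha=1.220\times10^{-6}$,
$\beta=4.845\times10^{-8}$, $y\lo=7\times10^6$ and $z\lo=2\times10^5$. The
bounds in~\eqref{eq:LV} are then about $5\,399\,000$ and $56\,800$ tonnes, as
they report. These are the catches taken from date $1$ onwards along the path
used in our proof.

\section{Conclusion}

When each species can be depleted continuously by an effort of its own, the
efforts can be eliminated, and viability above positive thresholds amounts to
the inequalities~\eqref{eq:paths}. Condition~\eqref{eq:corner} says that the
constant sequence $x\lo$ solves them, and the kernel then consists of the states
which can be placed in front of that sequence. This proves the formula of
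\citet{ODOT}, under their hypotheses, from the definition of the kernel and the
intermediate value theorem alone.

\end{document}
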